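\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\sf\LARGE Cram\'er Type Large Deviations for Trimmed\\[2mm] L-statistics with Non-smooth Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract.} {\small
We consider heavily trimmed $L$-statistics of an i.i.d.\ sample, with a bounded weight function and a non-degenerate asymptotic variance. We replace separate smoothness assumptions on the weights and on the distribution by one joint condition: continuity of the influence function under shifts of the weights. The resulting theorem on normal tail approximation contains that of Gribkova (2017). It shows that if the weights are generated by an $a$-H\"older function and the quantile density is $b$-H\"older, $a,b>0$, then the two orders add. The approximation holds for $x=o(n^{\eps/(4+2\eps)})$, $\eps=\min(a+b,1)$, with a logarithmic loss when $a+b=1$, and for $a+b\le1$ this range is best possible. Under a H\"older form of the joint condition, of order $\eps$, and for weights close enough to those generated by the weight function, we also prove a Cram\'er formula in the wider range $0\le x\le cn^{\eps/2}$, with relative error $O((1+x)n^{-\eps/2})$. For $\eps<1$ this error is shown to be optimal. If the quantile density has bounded variation, the formula holds up to $c\sqrt n$ with no smoothness of the weights at all.}
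\end{quote}

\section{Introduction and main results}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the ordered values of $n$ independent observations with distribution function $F$, and let $F^{-1}$ be the left-continuous quantile function. We study the trimmed $L$-statistic
\begin{equation}\label{Ln}
L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n}
\end{equation}
with real weights $c_{i,n}$. The trimming is heavy: $\alpha_n=k_n/n\to\alpha$ and $\beta_n=m_n/n\to\beta$, where $0<\alpha<1-\beta<1$. The problem is to approximate the tails of the standardized $L_n$ with small relative error.

Two kinds of assumptions have been used for this. Callaert, Vandemaele and Veraverbeke~\cite{cvv}, following Bjerve~\cite{bj}, put the smoothness on the distribution: $F^{-1}$ must have a H\"older derivative throughout a neighborhood of $[\alpha,1-\beta]$. Gribkova~\cite{g17} puts it on the weights. They must be close to those generated by a Lipschitz function $J$, while $F^{-1}$ need only be H\"older of order $\eps$ near $\alpha$ and $1-\beta$. She proves that the normal approximation has vanishing relative error for $x=o(n^{\eps/(4+2\eps)})$.

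We improve the latter theorem in two directions. First, we remove the Lipschitz condition. What matters is a joint modulus of continuity of $J$ and $F^{-1}$, in which cancellation is allowed. For instance, H\"older order $0.6$ for both $J$ and $(F^{-1})'$ gives the classical range $o(n^{1/6})$. Second, we find the asymptotics of the tail beyond the range of normal approximation, with an error bound free of logarithmic factors. The main tool is a representation of the nonlinear part of $L_n$ by a forward and a backward stochastic integral. It involves no derivative of $J$ or of $F^{-1}$.

Let us mention other related work. Cram\'er type theorems for non-trimmed $L$-statistics with a smooth weight function are due to Vandemaele and Veraverbeke~\cite{vv}, Bentkus and Zitikis~\cite{bz} and Ale\v{s}kevi\v{c}ien\.e~\cite{al}. Inglot, Kallenberg and Ledwina~\cite{ikl} treated $L$-statistics by strong approximation. Gribkova~\cite{g16} weakened her condition on $F^{-1}$ for the range $x\le c\sqrt{\log n}$, again with Lipschitz $J$. Logarithmic asymptotics were obtained by Groeneboom, Oosterhoff and Ruymgaart~\cite{gor}, in terms of relative entropy, and by Gao and Zhao~\cite{gz}. Saddlepoint approximations for the trimmed mean were established by Helmers, Jing, Qin and Zhou~\cite{hjqz}.

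We turn to the statements. Fix $\theta_0\in(0,\alpha)$ and $\theta_1\in(1-\beta,1)$, and put
\[
Q(u)=F^{-1}\bigl(\theta_0\vee(u\wedge\theta_1)\bigr),\qquad 0\le u\le1 .
\]
Let $\nu$ be the finite measure on $[\theta_0,\theta_1)$ with $\nu[u,v)=Q(v)-Q(u)$. Let $J_n$ be a Borel function on $\mathbb R$ that vanishes outside $[\alpha_n,1-\beta_n)$, and set
\[
c^0_{i,n}=n\int_{(i-1)/n}^{i/n}J_n(u)\,du,\qquad d_n=\sum_{i=k_n+1}^{n-m_n}|c_{i,n}-c^0_{i,n}| .
\]
The usual choice is $J_n=J\one_{[\alpha_n,1-\beta_n)}$ with a fixed $J$. For an arbitrary array of weights one may take the step function with values $c_{i,n}$, and then $d_n=0$. Define
\[
\mu_n=\int_0^1J_n(u)F^{-1}(u)\,du,\qquad
\sigma_n^2=\iint J_n(u)J_n(v)(u\wedge v-uv)\,\nu(du)\,\nu(dv),
\]
and $F_{L_n}(x)=\PP\{\sqrt n(L_n-\mu_n)/\sigma_n\le x\}$.

For a distribution function $G$ on $[0,1]$, the joint modulus is
\begin{equation}\label{omega}
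\omega_n(G,t)=\sup_{|s|\le t}\ \sup_{\Gamma}\Bigl|\int_\Gamma\bigl[J_n(G(u)+s)-J_n(G(u))\bigr]\,\nu(du)\Bigr|,
\end{equation}
where $\Gamma$ runs over all intervals, single points included. Note that the absolute value stands outside the integral. We write $G_0(u)=u$ and $\omega_n(t)=\omega_n(G_0,t)$. Up to centering, $u\mapsto\int_{[0,u)}J_n\,d\nu$ is the influence function of the statistic, so $\omega_n(t)$ measures its response to a shift of the weights.

For $\eta>0$ let $\cG_\eta$ be the convex set of distribution functions on $[0,1]$ with a density $g$ such that $g(u)\le g(v)\exp(\eta|Q(u)-Q(v)|)$ for all $u,v$. We use two assumptions.

\smallskip
\noindent{\bf (i)} {\it $|J_n|\le M$ for some constant $M$, and $\liminf_{n\to\infty}\sigma_n>0$.}

\smallskip
\noindent{\bf (ii)} {\it There are $0<\eps\le1$, $\eta>0$ and $C_0>0$ such that $\omega_n(G,t)\le C_0t^\eps$ for all $t>0$, all $G\in\cG_\eta$ and all large $n$.}

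\smallskip
The first result concerns approximation by the standard normal distribution function $\Phi$. It does not use {\bf (ii)}.

\begin{theorem}\label{t1}
Assume {\bf (i)}. Let $z_n\to\infty$ satisfy
\[
z_n=o(n^{1/6}),\qquad z_n^2\,\omega_n(z_n/\sqrt n)\to0,\qquad z_nd_n=o(\sqrt n).
\]
Then, uniformly in $x\le z_n$,
\begin{equation}\label{normal}
1-F_{L_n}(x)=[1-\Phi(x)](1+o(1)),\qquad F_{L_n}(-x)=\Phi(-x)(1+o(1)).
\end{equation}
\end{theorem}

For larger $x$ a correction factor is needed. If $H$ is a distribution function on $[0,1]$ with density $h$, let $K(H)=\int_0^1h\log h\,du$. Taking the infimum over all such $H$, put
\begin{equation}\label{rate}
I_n(t)=\inf\Bigl\{K(H):\ \int_0^1J_n(u)F^{-1}(H^{-1}(u))\,du\ge\mu_n+\sigma_nt\Bigr\}.
\end{equation}

\begin{theorem}\label{t2}
Assume {\bf (i)} and {\bf (ii)}, and suppose that $\delta_n:=n^{-\eps/2}+d_n/\sqrt n\to0$. There are constants $c,C>0$ such that, for all large $n$ and $0\le x\le c/\delta_n$,
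\begin{equation}\label{cramer}
1-F_{L_n}(x)=[1-\Phi(x)]\exp\Bigl\{\frac{x^2}2-nI_n\Bigl(\frac x{\sqrt n}\Bigr)\Bigr\}\bigl(1+\cE_n(x)\bigr),
\end{equation}
where $|\cE_n(x)|\le C(1+x)\delta_n$. Moreover, $|I_n(t)-t^2/2|\le Ct^{2+\eps}$ for $0\le t\le c$.
\end{theorem}

The exponent in \eqref{cramer} takes the place of the Cram\'er series. The lower tail is obtained by changing the signs of the weights.

Condition {\bf (ii)} can be checked locally. For $0<a\le1$ let $\cV^a$ be the class of functions of finite $1/a$-variation on a given interval, with the norm
\[
\sup|f|+\sup_{u_0<\dots<u_k}\Bigl(\sum_j|f(u_j)-f(u_{j-1})|^{1/a}\Bigr)^a .
\]
This class is an algebra. It contains the $a$-H\"older functions on a bounded interval and the functions of bounded variation. Let $\cV^0$ be the class of bounded Borel functions, with the supremum norm.

\begin{proposition}\label{p1}
Let $|J_n|\le M$ and $0<\eps\le1$. Suppose that every point of $[\alpha,1-\beta]$ has a neighborhood in which one of the following holds, with $a,b,\gamma\in[0,1]$ and with the relevant norm of $J_n$ bounded uniformly in large $n$:
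\begin{itemize}
\item[\rm(A)] $J_n$ is H\"older of order $\eps$;
\item[\rm(B)] $J_n\in\cV^a$, $F^{-1}$ is H\"older of order $\gamma$, and $a\gamma\ge\eps$;
\item[\rm(C)] $J_n\in\cV^a$, $F^{-1}$ is an indefinite integral of some $q\in\cV^b$, and $a+b\ge\eps$; if $\eps=1$, we also require that $a+b>1$ or $ab=0$.
\end{itemize}
Then {\bf (ii)} holds. If $\eps=1$ and the additional requirement in {\rm(C)} is dropped, then the bound in {\bf (ii)} holds for $t\le1/2$ with $t\log(1/t)$ in place of $t^\eps$.
\end{proposition}

The proofs are given in Section~3. Three corollaries follow. The first is in the setting of~\cite{g17}. There $J_n=J\one_{[\alpha_n,1-\beta_n)}$, and the scale parameter $\sigma$ is defined like $\sigma_n$, with $J\one_{[\alpha,1-\beta)}$ in place of $J_n$. We use (A) inside $(\alpha,1-\beta)$ and (B) with $a=1$ at the end points. Since $\sigma_n$ and $\sigma$ are the standard deviations of the two influence functions,
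\begin{equation}\label{sig}
|\sigma_n-\sigma|\le C\bigl(|Q(\alpha_n)-Q(\alpha)|+|Q(1-\beta_n)-Q(1-\beta)|\bigr).
\end{equation}

\begin{corollary}\label{c1}
Let $J$ be Lipschitz in a neighborhood of $[\alpha,1-\beta]$, and let $F^{-1}$ be H\"older of order $\eps\in(0,1]$ near $\alpha$ and $1-\beta$. Suppose that $\sigma>0$ and $d_n=O(n^{(1-\eps)/2})$. Then \eqref{cramer} holds for $0\le x\le cn^{\eps/2}$ with $\cE_n(x)=O((1+x)n^{-\eps/2})$. In particular,
\[
\frac{1-F_{L_n}(x)}{1-\Phi(x)}=1+O\bigl((1+x)^{2+\eps}n^{-\eps/2}\bigr),\qquad 0\le x\le n^{\eps/(4+2\eps)} .
\]
\end{corollary}

The condition on $d_n$ holds, for example, if $c_{i,n}=J(i/(n+1))$. The next two corollaries come from case (C).

\begin{corollary}\label{c2}
Assume {\bf (i)} and let $c_{i,n}=c^0_{i,n}$. Suppose that, in a neighborhood of $[\alpha,1-\beta]$, the sequence $J_n$ is bounded in $\cV^a$ and $F^{-1}$ is an indefinite integral of $q\in\cV^b$, where $a,b\in[0,1]$ and $a+b>0$. Put
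\[
\ell_n=\begin{cases}
n^{(a+b)/(4+2a+2b)},& a+b<1,\\
n^{1/6}(\log n)^{-1/3},& a+b=1,\ ab>0,\\
n^{1/6},&\text{otherwise.}
\end{cases}
\]
Then \eqref{normal} holds uniformly in $x\le z_n$ for every sequence $z_n=o(\ell_n)$.
\end{corollary}

\begin{corollary}\label{c3}
Suppose that, in a neighborhood of $[\alpha,1-\beta]$, $F^{-1}$ is an indefinite integral of a function of bounded variation. Let $(c_{i,n})$ be any bounded array, let $J_n$ be the corresponding step functions, and assume $\liminf\sigma_n>0$. Then \eqref{cramer} holds for $0\le x\le c\sqrt n$ with $\cE_n(x)=O((1+x)/\sqrt n)$.
\end{corollary}

The range and the error in Corollary~\ref{c3} are those of Cram\'er's theorem for sums of bounded i.i.d.\ variables.

Theorem~\ref{t1} contains Theorem~1.1 of~\cite{g17}. That theorem makes the assumptions of Corollary~\ref{c1} on $J$, $F^{-1}$ and $\sigma$, and requires
\[
|\alpha_n-\alpha|+|\beta_n-\beta|=O(n^{-1/(2+\eps)}),\qquad d_n=O(n^{1/(2+\eps)}).
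\]
Here $\omega_n(t)\le Ct^\eps$, so every $z_n\to\infty$ with $z_n=o(n^{\eps/(4+2\eps)})$ is admissible in Theorem~\ref{t1}. By \eqref{sig} we have $z_n^2|\sigma_n-\sigma|\to0$, so $\sigma_n$ may be replaced by $\sigma$. This replacement is the only use of the rate of convergence of $\alpha_n$ and $\beta_n$. At the other extreme, the case $a=0$ of Corollary~\ref{c2} has an assumption on $F$ of the kind used in~\cite{cvv}. The normalization and the conditions on the weights are different there, and we do not claim to contain that result.

Finally, we show that the first two ranges in Corollary~\ref{c2} cannot be enlarged, and that for $\eps<1$ the error in Theorem~\ref{t2} cannot be reduced.

\begin{theorem}\label{t3}
Let $c_{i,n}=c^0_{i,n}$.

{\rm(a)} Let $a,b>0$ and $a+b\le1$. There are a positive $a$-H\"older function $J$ and a distribution with a positive $b$-H\"older quantile density $(F^{-1})'$ such that $J_n=J\one_{[\alpha_n,1-\beta_n)}$ satisfies {\bf (i)} and, for every $y>0$,
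\[
\liminf_{n\to\infty}\frac{1-F_{L_n}(y\ell_n)}{1-\Phi(y\ell_n)}>1 .
\]

{\rm(b)} Let $0<\eps<1$ and $\alpha=\beta=1/6$, and let $F$ be uniform on $\{0,1,2\}$. There is $c>0$ with the following property. For every sequence $y_n\to\infty$ with $y_n\le cn^{\eps/2}$, there are functions $J_n$ satisfying {\bf (i)} and {\bf (ii)} and points $x_n\sim y_n$ such that the relative error in \eqref{cramer} obeys $\cE_n(x_n)\ge cx_nn^{-\eps/2}$ for all large $n$.
\end{theorem}

Thus, for $\eps<1$ and $d_n=0$, conditions {\bf (i)} and {\bf (ii)} guarantee $\cE_n(x)\to0$ for $x=o(n^{\eps/2})$ and in no wider range.

\section{The method (a forward--backward representation of the remainder)}

From now on {\bf (i)} is in force and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend only on $F$, $\alpha$, $\beta$, $\theta_0$, $\theta_1$ and the constants in the assumptions. We write $\|\cdot\|$ for the supremum norm and $|\nu|$ for the mass of $\nu$. Decreasing $\eta$, we may assume $\eta|\nu|\le\log2$. The densities in $\cG_\eta$ then lie between $1/2$ and $2$.

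Under $\PP_G$, let $U_1,\dots,U_n$ be independent with distribution function $G$, and let $\Gn$ be their empirical distribution function. We take $\PP=\PP_{G_0}$ and $X_i=F^{-1}(U_i)$. The Dvoretzky--Kiefer--Wolfowitz inequality, in the form of~\cite{ma}, states that
\begin{equation}\label{dkw}
\PP_G\{\sqrt n\|\Gn-G\|>y\}\le2e^{-2y^2},\qquad y>0.
\end{equation}

For a distribution function $H$ on $[0,1]$ put
\[
T(H)=\int_0^1J_n(u)Q(H^{-1}(u))\,du=Q(0)\int_0^1J_n(u)\,du+\int\nu(dw)\int_{H(w)}^1J_n(u)\,du .
\]
If $\|H-G_0\|\le c$ with $c$ small, then $H^{-1}$ maps $[\alpha_n,1-\beta_n]$ into $[\theta_0,\theta_1]$. In that case $T(H)$ equals the integral in \eqref{rate}. In particular $T(G_0)=\mu_n$. For the same reason, and by \eqref{dkw}, the Winsorized statistic $\widetilde L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n} c_{i,n}Q(U_{i:n})$ satisfies
\begin{equation}\label{wins}
\PP\{L_n\ne\widetilde L_n\}\le2e^{-c_1n},\qquad|\widetilde L_n-T(\Gn)|\le\|Q\|\,d_n/n,
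\end{equation}
with some $c_1>0$.

Define
\[
\psi_G(u)=\int_{[0,u)}J_n(G(w))\,\nu(dw),\qquad D(v,s)=J_n(v+s)-J_n(v).
\]
Then $|\psi_G(u)-\psi_G(v)|\le M|Q(u)-Q(v)|$, and $\psi:=\psi_{G_0}$ has variance $\sigma_n^2$ under the uniform law. By Fubini's theorem $\int\psi_G\,d(H-G)=-\int J_n(G)(H-G)\,d\nu$. This gives the standard expansion (cf.\ Boos~\cite{bo})
\begin{equation}\label{exp}
\begin{split}
T(H)-T(G)&=\int\psi_G\,d(H-G)-R(G,H),\\
R(G,H)&=\int\nu(dw)\int_0^{H(w)-G(w)}D(G(w),s)\,ds .
\end{split}
\end{equation}
We write $R_\Gamma(G,H)$ when the outer integral is restricted to an interval $\Gamma$. The modulus \eqref{omega} controls only constant shifts, whereas the shift in $R$ depends on $w$. For absolutely continuous $H$ this is easily overcome.

\begin{lemma}\label{l1}
Let $G,H$ have densities $g,h$, and put $V=H-G$ and $\rho=\int|h-g|\,du$. Then
\begin{equation}\label{det}
R(G,H)=\int_0^1V'(v)\int_{(v,1]}D(G(w),V(v))\,\nu(dw)\,dv,\qquad|R(G,H)|\le\rho\,\omega_n(G,\rho).
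\end{equation}
\end{lemma}

\noindent{\bf Proof.} The formula $\int_0^{V(w)}\varphi(s)\,ds=\int_0^w\varphi(V(v))V'(v)\,dv$ holds for continuous $\varphi$, and hence for bounded Borel $\varphi$ by a monotone class argument. Apply it to $\varphi=D(G(w),\cdot)$ and use Fubini's theorem. The bound follows because $\|V\|\le\rho$. \qed

\medskip
This argument fails for $H=\Gn$, since $\Gn-G$ has total variation $2$. The next lemma, on which all our results rest, shows that a bound of the same form holds nevertheless, with $\rho$ of order $n^{-1/2}$.

\begin{lemma}\label{l2}
Let $G\in\cG_\eta$, let $\Gamma$ be an interval, and let $n\ge12$ and $1\le y\le\sqrt n$. With $\PP_G$-probability at least $1-6e^{-y^2}$,
\[
\sqrt n\,|R_\Gamma(G,\Gn)|\le Cy\,\omega_n(G,y/\sqrt n)+M|\nu|/\sqrt n .
\]
\end{lemma}

\noindent{\bf Proof.} The variables $G(U_i)$ are uniform on $[0,1]$. Put $N(v)=\sharp\{i:G(U_i)\le v\}$ and $e(v)=N(v)/n-v$. Let $\tilde\nu$ be the image under $G$ of the restriction of $\nu$ to $\Gamma$. It is carried by $[\theta,1-\theta]$, where $\theta=\frac12\min(\theta_0,1-\theta_1)$, and
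\[
R_\Gamma(G,\Gn)=\int\tilde\nu(dw)\int_0^{e(w)}D(w,s)\,ds .
\]
We first average over a shift of size at most $1/n$. Let
\[
A(w,z)=\int_0^1\!\!\int_0^{z+r/n}D(w,s)\,ds\,dr,\qquad R^*=\int A(w,e(w))\,\tilde\nu(dw).
\]
Since $|D|\le2M$, we have $|R_\Gamma(G,\Gn)-R^*|\le M|\nu|/n$. Next put
\[
B_1(w,z)=\int_0^1rD(w,z+r/n)\,dr,\qquad B_2(w,z)=\int_0^1(1-r)D(w,z+r/n)\,dr .
\]
The function $A(w,\cdot)$ is continuously differentiable, and
\begin{equation}\label{ids}
\begin{split}
\partial_zA(w,z)&=B_1(w,z)+B_2(w,z),\\
n[A(w,z+1/n)-A(w,z)]&=B_1(w,z)+B_2(w,z+1/n).
\end{split}
\end{equation}
For the second identity, note that its left side is $\int_0^1\int_0^1D(w,z+(r+r')/n)\,dr\,dr'$, and that $r+r'$ has the triangular density on $[0,2]$.

Almost surely, $e$ has jumps of size $1/n$ and slope $-1$ between them. Use the first identity in \eqref{ids} between the jumps and the second at the jumps. For every $w\le1-\theta$ this gives
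\[
A(w,e(1-\theta))-A(w,e(w))=\int_{(w,1-\theta]}\bigl[B_1(w,e(v-))+B_2(w,e(v))\bigr]\,de(v).
\]
Integrate with respect to $\tilde\nu$, and write $\bar B_j(v,z)=\int_{[0,v)}B_j(w,z)\,\tilde\nu(dw)$. We obtain
\begin{equation}\label{fb}
\begin{split}
R^*=\int A(w,e(1-\theta))\,\tilde\nu(dw)&-\int_{(\theta,1-\theta]}\bar B_1(v,e(v-))\,de(v)\\
&-\int_{(\theta,1-\theta]}\bar B_2(v,e(v))\,de(v).
\end{split}
\end{equation}

Put $\bar\omega=\omega_n(G,y/\sqrt n)$ and $\zeta=y/\sqrt{2n}$. Since $n\ge12$, we have $\zeta+1/n\le y/\sqrt n$. Hence, for $|z|\le\zeta$,
\[
|\bar B_j(v,z)|\le\bar\omega,\qquad\Bigl|\int A(w,z)\,\tilde\nu(dw)\Bigr|\le\bar\omega y/\sqrt n .
\]
By \eqref{dkw}, the event $\Omega=\{\|e\|\le\zeta\}$ has probability at least $1-2e^{-y^2}$. On $\Omega$ the first term in \eqref{fb} is at most $\bar\omega y/\sqrt n$ in absolute value. In the other two terms we may then replace $\bar B_j(v,z)$ by $\bar B_j(v,z)\one_{\{|z|\le\zeta\}}$.

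Let $B$ be any non-random Borel function with $|B|\le1$. In its natural filtration the counting process $N$ has intensity $\pi(v)=(n-N(v-))/(1-v)$ (see~\cite{sw}), and $\pi(v)\le n/\theta$ for $v\le1-\theta$. With the martingale $\mathcal M(v)=N(v)-\int_0^v\pi(w)\,dw$ we have
\[
de(v)=n^{-1}d\mathcal M(v)-\frac{e(v)}{1-v}\,dv .
\]
The process $B_v=B(v,e(v-))$ is predictable. Put $Z=\int_\theta^{1-\theta}B_v\,d\mathcal M(v)$. The exponential supermartingale of a counting process gives
\[
\EE_G\exp\Bigl\{sZ-\int_\theta^{1-\theta}\bigl(\exp(sB_v)-1-sB_v\bigr)\pi(v)\,dv\Bigr\}\le1 .
\]
Thus $\EE_G\exp(sZ)\le\exp(s^2n/\theta)$ for $|s|\le1$. Taking $s=\pm y/\sqrt n$, we find that $|Z|\le(1+1/\theta)y\sqrt n$ outside an event of probability at most $2e^{-y^2}$. On $\Omega$, outside that event,
\[
\Bigl|\int_\theta^{1-\theta}B(v,e(v-))\,de(v)\Bigr|\le(1+2/\theta)\,y/\sqrt n .
\]
This bounds the second term in \eqref{fb} by $C\bar\omega y/\sqrt n$.

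For the third term we reverse time. Let $\hat e$ be defined like $e$, from the uniform variables $1-G(U_i)$. Then $e(1-v)=-\hat e(v-)$, and the reflection $v\mapsto1-v$ carries the signed measure $de$ to $d\hat e$. So the third integral almost surely equals $\int_\theta^{1-\theta}\bar B_2(1-v,-\hat e(v-))\,d\hat e(v)$, and the same estimate applies. The three exceptional events have total probability at most $6e^{-y^2}$. \qed

\medskip
In the rest of this section we also assume {\bf (ii)}.

\begin{lemma}\label{l3}
If $G,H\in\cG_\eta$ and $\rho=\int|h-g|\,du$, then $\|\psi_H-\psi_G\|\le3C_0\rho^\eps$.
\end{lemma}

\noindent{\bf Proof.} We may assume $\rho>0$. Put $J^\rho(v)=\rho^{-1}\int_0^\rho J_n(v+s)\,ds$. Replacing $J_n$ by $J^\rho$ changes each of $\psi_G$ and $\psi_H$ by at most $C_0\rho^\eps$. With $V=H-G$,
\[
J^\rho(H(w))-J^\rho(G(w))=\rho^{-1}V(w)\int_0^1D\bigl(G(w)+rV(w),\rho\bigr)\,dr .
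\]
Integrate over $w\in[0,u)$ with respect to $\nu$, write $V(w)=\int_0^wV'(v)\,dv$, and use Fubini's theorem. Since $G+rV\in\cG_\eta$, the result is at most $\rho^{-1}\cdot\rho\cdot C_0\rho^\eps$ in absolute value. \qed

\medskip
We call $(G,\lambda)$, with $\lambda\ge0$, a \emph{conjugate pair} if $G$ has the density
\[
g(u)=\exp(\lambda\psi_G(u))\Big/\int_0^1\exp(\lambda\psi_G(v))\,dv .
\]
Its \emph{level} $t$ is defined by $T(G)=\mu_n+\sigma_nt$. We denote by $\tau^2$ the variance of $\psi_G(U_1)$ under $\PP_G$.

\begin{lemma}\label{l4}
There are constants $\lambda_0,t_0>0$ with the following properties.

{\rm(a)} Every conjugate pair with $\lambda\le\lambda_0$ satisfies $G\in\cG_\eta$, $\|g-1\|\le C\lambda$ and
\begin{equation}\label{pair}
t=\lambda\sigma_n(1+O(\lambda^\eps)),\qquad\tau=\sigma_n(1+O(\lambda^\eps)),\qquad K(G)=t^2/2+O(t^{2+\eps}).
\end{equation}
Moreover, $K(G)=I_n(t)$ if $\eps=1$, and
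\begin{equation}\label{gap}
0\le K(G)-I_n(t)\le Ct^{2/(1-\eps)}\qquad\text{if }\eps<1 .
\end{equation}

{\rm(b)} For every $t\in[0,t_0]$ there is a conjugate pair of level $t$ with $\lambda\le2t/\sigma_n\le\lambda_0$.
\end{lemma}

\noindent{\bf Proof.} (a) If $\lambda M\le\eta$, then $G\in\cG_\eta$ and $g=1+\lambda(\psi_G-\int\psi_G\,du)+O(\lambda^2)$. By Lemma~\ref{l3}, $\|\psi_G-\psi\|\le C\lambda^\eps$. This gives the estimate for $\tau$, and also
\[
g=1+\lambda\Bigl(\psi-\int\psi\,du\Bigr)+O(\lambda^{1+\eps}).
\]
By \eqref{exp} and Lemma~\ref{l1}, $T(G)-\mu_n=\lambda\sigma_n^2+O(\lambda^{1+\eps})$. Finally $K(G)=\frac12\int(g-1)^2du+O(\lambda^3)$, and \eqref{pair} follows.

We use Pinsker's inequality $\int h\log(h/g)\,du\ge\frac12(\int|h-g|\,du)^2$, valid for any two densities. It shows that every $H$ with $K(H)\le K(G)$ satisfies $\|H-G_0\|\le Ct$. For such $H$ the constraint in \eqref{rate} therefore reads $T(H)\ge T(G)$. In particular $I_n(t)\le K(G)$. If $T(H)\ge T(G)$, then $\int\psi_G\,d(H-G)\ge R(G,H)$ by \eqref{exp}. With $\rho=\int|h-g|\,du$, Lemma~\ref{l1} now gives
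\[
K(H)-K(G)=\int h\log\frac hg\,du+\lambda\int\psi_G\,d(H-G)\ge\frac{\rho^2}2-C_0\lambda\rho^{1+\eps}.
\]
If $\eps=1$ and $2C_0\lambda\le1$, the right side is non-negative. If $\eps<1$, it is negative only when $\rho^{1-\eps}<2C_0\lambda$, so it is at least $-C\lambda^{2/(1-\eps)}$.

(b) For $t=0$ take $(G_0,0)$. Let $t>0$ be small and put $\lambda^*=2t/\sigma_n$. Let $\mathcal C$ be the set of functions $f$ on $[0,1]$ with $f(0)=0$ and $|f(u)-f(v)|\le\lambda^*M|Q(u)-Q(v)|$. These are the compositions with $Q$ of the $\lambda^*M$-Lipschitz functions on $[Q(0),Q(1)]$ that vanish at $Q(0)$. So $\mathcal C$ is convex and compact in the supremum norm.

For $f\in\mathcal C$ let $G_f\in\cG_\eta$ have density proportional to $e^f$. Let $\Pi$ be the nearest-point projection of $\mathbb R$ onto $[0,\lambda^*]$. The map
\[
(f,\lambda)\mapsto\Bigl(\lambda\psi_{G_f},\ \Pi\bigl(\lambda+\mu_n+\sigma_nt-T(G_f)\bigr)\Bigr)
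\]
sends $\mathcal C\times[0,\lambda^*]$ into itself. It is continuous, by Lemma~\ref{l3} and because $T$ is Lipschitz in the supremum norm. By Schauder's theorem it has a fixed point $(f,\lambda)$, and then $(G_f,\lambda)$ is a conjugate pair.

If $\lambda=0$, then $f=0$ and the second coordinate of the image is $\Pi(\sigma_nt)>0$. If $\lambda=\lambda^*$, then $T(G_f)>\mu_n+\sigma_nt$ by (a), and that coordinate is less than $\lambda^*$. Both cases are impossible. Hence $0<\lambda<\lambda^*$, which forces $T(G_f)=\mu_n+\sigma_nt$. \qed

\medskip
For a conjugate pair put $S=\tau^{-1}\sqrt n\int\psi_G\,d(\Gn-G)$. Under $\PP_G$ this is a standardized sum of bounded i.i.d.\ variables. The following joint estimate for $S$ and the remainder keeps logarithms out of Theorem~\ref{t2}.

\begin{lemma}\label{l5}
If $\lambda_0$ is small enough, then for every conjugate pair with $\lambda\le\lambda_0$, all $r\ge n^{-1/2}$ and all $z\ge1$,
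\[
\PP_G\bigl\{|S|\le r,\ \sqrt n|R(G,\Gn)|>Czn^{-\eps/2}\bigr\}\le Cre^{-z}.
\]
\end{lemma}

\noindent{\bf Proof.} By \eqref{pair} we may assume $\tau\ge\tau_0:=\frac12\liminf\sigma_n$. We show that every $u_0\in[\theta_0,\theta_1]$ has a neighborhood, independent of $n$ and $G$, such that for small $\lambda$ the assertion holds for $R_\Gamma$ whenever $\Gamma$ is an interval in this neighborhood. The lemma then follows by compactness, since $R$ is a sum of a fixed number of such terms.

We use the following consequence of the Berry--Esseen theorem. A sum of at least $cn$ i.i.d.\ variables, bounded by $C$ and of variance at least $c$, falls in a given interval of length $2\tau r\sqrt n$ with probability $O(r)$.

\smallskip
\noindent{\bf Case 1.} $p=\nu\{u_0\}>0$. The densities proportional to $\exp(s\one_{(u_0,1]})$, $|s|\le\eta p$, define elements $H$ of $\cG_\eta$. The values $H(u_0)$ cover an interval $[u_0-2\kappa,u_0+2\kappa]$ with $\kappa>0$. Applying {\bf (ii)} to these $H$ and to the interval $\{u_0\}$, we get
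\[
|D(v,s)|\le(C_0/p)|s|^\eps\qquad\text{for }|v-u_0|\le2\kappa\text{ and all }s.
\]
Let $\Gamma\subset(u_0-\kappa,u_0+\kappa)$, and let $\lambda$ be so small that $\|G-G_0\|\le\kappa$. Then $|R_\Gamma|\le C\|\Gn-G\|^{1+\eps}$. So, for large $C$, the inequality $\sqrt n|R_\Gamma|>Czn^{-\eps/2}$ implies $\sqrt n\|\Gn-G\|>2\sqrt z$.

Split the sample into two parts of sizes $[n/2]$ and $n-[n/2]$. On the last event one of the parts, of size $n'$ and with empirical distribution function $\mathbb G'$, has $\sqrt{n'}\|\mathbb G'-G\|>\sqrt z$. For either part this has probability at most $2e^{-2z}$, by \eqref{dkw}. Given that part, the other part makes the conditional probability of $\{|S|\le r\}$ at most $Cr$.

\smallskip
\noindent{\bf Case 2.} $\nu\{u_0\}=0$. Choose $\kappa>0$ such that $\Gamma^*=[u_0-2\kappa,u_0+2\kappa]\subset(0,1)$ and $M\nu(\Gamma^*)\le\tau_0/2$. Then $|\psi_G-\psi_G(u_0)|\le\tau_0/2$ on $\Gamma^*$. Put $\Gamma_-=[0,u_0-\kappa]$ and $\Gamma_+=[u_0+\kappa,1]$. Let $\bar\psi_\pm$ be the $G$-average of $\psi_G$ over $\Gamma_\pm$, and let
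\[
v^2=\max_\pm\int_{\Gamma_\pm}(\psi_G-\bar\psi_\pm)^2\,dG .
\]
Each set $\Gamma_\pm\cap\Gamma^*$ has $G$-measure at least $\kappa/2$. Therefore $|\bar\psi_\pm-\psi_G(u_0)|\le\tau_0/2+v\sqrt{2/\kappa}$. By the triangle inequality in $L^2(G)$,
\[
\tau_0\le\|\psi_G-\psi_G(u_0)\|_{L^2(G)}\le\sqrt2\,v+\tau_0/2+v\sqrt{2/\kappa}.
\]
Hence $v\ge c$. Let $\Gamma'$ be the one of $\Gamma_\pm$ on which the maximum is attained.

Let $\Gamma\subset(u_0-\kappa,u_0+\kappa)$ and $E=\{\sqrt n|R_\Gamma|>Czn^{-\eps/2}\}$. For large $C$ we have $\PP_G(E)\le6e^{-2z}$. If $2z\le n$, this is Lemma~\ref{l2} with $y=\sqrt{2z}$. If $2z>n$, then $E$ is empty, because $|R_\Gamma|\le2M|\nu|$.

Now condition on the set of indices $i$ with $U_i\in\Gamma'$ and on the values of all the other $U_i$. This determines $\Gn$ on $\Gamma$, and hence the event $E$. The $N'$ observations in $\Gamma'$ remain i.i.d., and for them $\psi_G(U_i)$ has variance at least $v^2$. So the conditional probability of $\{|S|\le r\}$ is at most $Cr$ when $N'\ge\kappa n/4$. By Hoeffding's inequality $\PP_G\{N'<\kappa n/4\}\le e^{-cn}$. Consequently
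\[
\PP_G(\{|S|\le r\}\cap E)\le Cr\,\PP_G(E)+\PP_G(E)^{1/2}e^{-cn/2}\le Cre^{-z}.
\]
This completes the proof. \qed

\medskip
We close the section by naming the sources of the ideas. Passing to Winsorized observations follows~\cite{g17}, although we Winsorize strictly outside the trimming points. Representation \eqref{fb} is an analogue, for the empirical process, of the forward--backward decompositions of Lyons and Zheng~\cite{lz} and of F\"ollmer, Protter and Shiryayev~\cite{fps}. The averaging that leads to \eqref{ids} is what makes it exact in the presence of jumps. Conjugate distributions go back to Cram\'er, and tilting at a critical point of the entropy problem is familiar from the Laplace method for nonlinear functionals; see Bolthausen~\cite{bol}. Lemma~\ref{l5} plays the role of the randomized concentration inequalities of Chen and Shao~\cite{cs}. The use of $p$-variation for statistical functionals was developed by Dudley and Norvai\v{s}a~\cite{dn}.

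\section{Proofs of Theorems~\ref{t1}--\ref{t3} and Proposition~\ref{p1}}

\noindent{\bf Proof of Theorem~\ref{t1}.} Let $S=\sigma_n^{-1}\sqrt n\int\psi\,d(\Gn-G_0)$. Combine \eqref{wins}, \eqref{exp} and Lemma~\ref{l2} with $G=G_0$ and $y=z_n$. This gives
\[
\bigl|\sqrt n(L_n-\mu_n)/\sigma_n-S\bigr|\le\rho_n:=C\bigl(z_n\omega_n(z_n/\sqrt n)+(1+d_n)/\sqrt n\bigr)
\]
outside an event of probability at most $6e^{-z_n^2}+2e^{-c_1n}=o(1-\Phi(z_n))$. By assumption, $z_n\rho_n\to0$.

The summands of $S$ are i.i.d., uniformly bounded, and of variance bounded away from zero. For such sums Cram\'er's theorem (see~\cite{ss}) states that
\[
\PP\{\pm S>x\}=[1-\Phi(x)]\bigl(1+O((1+x^3)/\sqrt n)\bigr),\qquad0\le x\le n^{1/6},
\]
with a constant that depends only on these bounds. For $x<0$ we use the Berry--Esseen theorem. Finally, $|(\log(1-\Phi))'(x)|\le1+\max(x,0)$. Hence $1-\Phi(x\pm2\rho_n)=[1-\Phi(x)](1+o(1))$ uniformly in $x\le z_n$. Both relations \eqref{normal} follow. \qed

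\medskip
\noindent{\bf Proof of Theorem~\ref{t2}.} The estimate for $I_n$ follows from Lemma~\ref{l4}, because $2/(1-\eps)\ge2+\eps$ for $\eps<1$.

Let $0\le x\le c/\delta_n$ and $t=x/\sqrt n$. Since $\delta_n\ge n^{-1/2}$, we have $t\le c$. For small $c$, Lemma~\ref{l4} provides a conjugate pair $(G,\lambda)$ of level $t$ to which Lemma~\ref{l5} applies. Put $\xi=\sqrt n\lambda\tau$. By \eqref{pair}, $\xi=x(1+O(t^\eps))\le2x$.

Define $\Delta$ by $\sqrt n(\widetilde L_n-T(G))/\tau=S+\Delta$. We have $\sum_i\log g(U_i)=nK(G)+\xi S$, and therefore
\begin{equation}\label{tilt}
\PP\{\widetilde L_n>\mu_n+\sigma_nt\}=e^{-nK(G)}\,\EE_G\bigl[e^{-\xi S};\,S+\Delta>0\bigr].
\end{equation}
Let
\[
\Psi(\xi)=\int_0^\infty e^{-\xi y}\,d\Phi(y)=e^{\xi^2/2}[1-\Phi(\xi)].
\]
The function $e^{-\xi y}\one_{\{y>0\}}$ has total variation at most $2$. So the Berry--Esseen theorem gives
\begin{equation}\label{be}
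\EE_G[e^{-\xi S};\,S>0]=\Psi(\xi)+O(n^{-1/2}).
\end{equation}

By \eqref{wins} and \eqref{exp}, $|\Delta|\le C(\sqrt n|R(G,\Gn)|+d_n/\sqrt n)$. Hence there is a constant $C_1\ge1$ such that
\[
\PP_G\{|S|\le r,\ |\Delta|\ge C_1k\delta_n\}\le Cre^{-k},\qquad r\ge n^{-1/2},\quad k=0,1,2,\dots
\]
For $k\ge1$ this is Lemma~\ref{l5}, and for $k=0$ it is the Berry--Esseen theorem. The events $\{S+\Delta>0\}$ and $\{S>0\}$ differ only where $|S|\le|\Delta|$. Split that set according to the integer part $k$ of $|\Delta|/(C_1\delta_n)$. The expectations in \eqref{tilt} and \eqref{be} then differ by at most
\[
\sum_{k\ge0}\exp\{C_1\xi\delta_n(k+1)\}\cdot C(k+1)\delta_ne^{-k}\le C\delta_n ,
\]
provided $c$ is so small that $C_1\xi\delta_n\le1/2$.

The function $\Psi(\xi)$ decreases and $\xi\Psi(\xi)$ increases. Together with Lemma~\ref{l4}(a), this gives
\begin{equation}\label{last}
\frac{\Psi(\xi)}{\Psi(x)}=1+O(x^\eps n^{-\eps/2}),\qquad0\le n[K(G)-I_n(t)]\le C(xn^{-\eps/2})^2 .
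\end{equation}
For $\eps<1$ we used here that $nt^{2/(1-\eps)}=(xn^{-\eps/2})^{2/(1-\eps)}$ and $xn^{-\eps/2}\le1$. Since $1/\Psi(x)\le C(1+x)$, we conclude that
\[
\PP\{\widetilde L_n>\mu_n+\sigma_nt\}=e^{-nI_n(t)}\Psi(x)\bigl(1+O((1+x)\delta_n)\bigr).
\]
By \eqref{wins}, replacing $\widetilde L_n$ by $L_n$ changes the left side by at most $2e^{-c_1n}$. For small $c$ we have $I_n(t)\le c_1/2$, so this change is $O(\delta_ne^{-nI_n(t)})$. Formula \eqref{cramer} is proved. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{p1}.} Near a point outside $[\alpha,1-\beta]$ the function $J_n$ vanishes for large $n$, so (A) holds there. By compactness, there are $\kappa>0$ and a finite partition of $[\theta_0,\theta_1]$ into intervals such that one of (A)--(C) holds in the closed $2\kappa$-neighborhood of each of them. Choose $\eta$ so that $\|G-G_0\|\le\kappa$ on $\cG_\eta$.

Since $\omega_n\le2M|\nu|$, it suffices to estimate $\varphi(s)-\varphi(0)$ for $0<|s|\le\kappa$, where
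\[
\varphi(s)=\int_\Gamma J_n(G(u)+s)\,\nu(du)
\]
and $\Gamma$ lies in one interval of the partition. In case (A) the estimate is immediate. In cases (B) and (C) we set $J_n$ equal to zero outside the $2\kappa$-neighborhood. This does not change $\varphi$ on $[-\kappa,\kappa]$, and $J_n$ is now bounded in $\cV^a$ on the whole line.

\smallskip
\noindent{\bf Case (B).} Cut the line into consecutive intervals $\Gamma_j$ of length $|s|$. Let $o_j$ be the oscillation of $J_n$ on $\Gamma_{j-1}\cup\Gamma_j\cup\Gamma_{j+1}$, and let $\nu_j=\nu\{u\in\Gamma:G(u)\in\Gamma_j\}$. Then $\sum o_j^{1/a}\le C$. Also $\nu_j\le C|s|^\gamma$, because $g\ge1/2$. By H\"older's inequality,
\[
|\varphi(s)-\varphi(0)|\le\sum_jo_j\nu_j\le\Bigl(\sum_jo_j^{1/a}\nu_j\Bigr)^a|\nu|^{1-a}\le C|s|^{a\gamma}.
\]

\noindent{\bf Case (C).} We have $\varphi(s)=\int J_n(v+s)p(v)\,dv$, where $p=(\one_\Gamma q/g)\circ G^{-1}$ on $[0,1]$ and $p=0$ elsewhere. The total variation of $1/g$ is bounded uniformly on $\cG_\eta$, and monotone substitutions preserve the norm of $\cV^b$. So $p$ is bounded in $\cV^b$, uniformly in $G$ and $\Gamma$.

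For $f\in\cV^a$, $a>0$, and $s>0$,
\[
\int|f(v+s)-f(v)|^{1/a}dv=\int_0^s\sum_j|f(v+(j+1)s)-f(v+js)|^{1/a}dv\le Cs .
\]
Thus $\|f(\cdot+s)-f\|_{L^{1/a}}\le C|s|^a$ for all $s$, and this is also true for $a=0$. If $a=1$ or $b=1$, we apply it to $J_n$ or to $p$ and obtain $\varphi(s)-\varphi(0)=O(|s|)$.

If $a+b\le1$, we pass through second differences, as in Marchaud's inequality. By H\"older's inequality, for $|s|\le1$,
\[
\varphi(2s)-2\varphi(s)+\varphi(0)=\int[J_n(v+s)-J_n(v)][p(v-s)-p(v)]\,dv=O(|s|^{a+b}).
\]
So $\chi(s)=(\varphi(s)-\varphi(0))/s$ satisfies $\chi(2s)-\chi(s)=O(|s|^{a+b-1})$. Also $\chi(s)=O(1)$ for $1/2\le|s|\le1$. Summing over $s,2s,4s,\dots$, we find that $\varphi(s)-\varphi(0)$ is $O(|s|^{a+b})$ if $a+b<1$, and $O(|s|\log(1/|s|))$ if $a+b=1$.

Finally let $a+b>1$. The function $\bar J(v)=\int_0^1J_n(v+rs)\,dr$ is Lipschitz, and its norm in $\cV^a$ does not exceed that of $J_n$. We have $\varphi(s)-\varphi(0)=s\int p\,d\bar J$. For $a+b>1$, the Love--Young inequality~\cite{yo} bounds $|\int p\,d\bar J|$ by a constant, depending only on $a$ and $b$, times the product of the norms of $p$ in $\cV^b$ and of $\bar J$ in $\cV^a$. Hence $\varphi(s)-\varphi(0)=O(|s|)$. \qed

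\medskip
\noindent{\bf Proof of Theorem~\ref{t3}.} (a) Let $F^{-1}(u)=\int_0^uq(v)\,dv$, and take
\[
J(u)=1-\kappa\sum_{k\ge0}2^{-ak}\sin(2^ku),\qquad q(u)=1+\kappa\sum_{k\ge0}2^{-bk}\cos(2^ku).
\]
Here $\kappa>0$ is so small that both functions lie between $1/2$ and $3/2$. Since $0<a,b<1$, these Weierstrass functions are H\"older of orders $a$ and $b$. Condition {\bf (i)} holds by positivity.

Put $\Gamma_n=[\alpha_n,1-\beta_n)$ and $W(s)=\sum_{k\ge0}2^{-(a+b)k}\sin(2^ks)$. We claim that, uniformly over intervals $\Gamma$,
\begin{equation}\label{weier}
\int_\Gamma D(u,s)\,\nu(du)=-\frac{\kappa^2}2\,|\Gamma\cap\Gamma_n|\,W(s)+O(|s|),
\end{equation}
where $|\Gamma\cap\Gamma_n|$ is the length. Indeed, $D(u,s)=[J(u+s)-J(u)]\one_{\Gamma_n}(u)$ outside a set of length at most $2|s|$. Further,
\[
\sin(2^k(u+s))-\sin(2^ku)=2\sin(2^{k-1}s)\cos(2^ku+2^{k-1}s).
\]
Integrate this over an interval against $1$, or against $\cos(2^lu)$ with $l\ne k$. All frequencies that occur are at least $2^{k-1}$, so the result is $O(|s|)$ uniformly in $k$ and $l$. Against $\cos(2^ku)$ the result is $\frac12\sin(2^ks)$ times the length of the interval, plus $O(|s|)$. The coefficients of both series are summable, and \eqref{weier} follows.

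For small $\lambda>0$ let $H$ have the density $1+\lambda(\psi-\int\psi\,du)$. Then $H=G_0+\lambda V$, where
\[
V(u)=-\int J_n(v)q(v)(u\wedge v-uv)\,dv .
\]
Thus $c\le|V|\le C$ on $\Gamma_n$. By \eqref{det}, \eqref{weier} and Fubini's theorem,
\[
-R(G_0,H)=\frac{\kappa^2}2\int_{\Gamma_n}\int_0^{\lambda V(u)}W(s)\,ds\,du+O(\lambda^2).
\]
Let $w(t)=t^{a+b}$ if $a+b<1$, and $w(t)=t\log(1/t)$ if $a+b=1$. In both cases $t=o(w(t))$ as $t\to0$. For small $|z|$,
\[
\int_0^zW(s)\,ds=\sum_k2^{-(1+a+b)k}(1-\cos2^kz)\ge cz^2\sum_{k:\,2^k|z|\le1}2^{(1-a-b)k}\ge c|z|\,w(|z|).
\]
Hence, by \eqref{exp}, $T(H)\ge\mu_n+\lambda\sigma_n^2(1+cw(\lambda))$ for small $\lambda$. On the other hand, $K(H)=\lambda^2\sigma_n^2/2+O(\lambda^3)$.

Given a small $t>0$, take $\lambda=(t/\sigma_n)(1-c_2w(t))$ with a small constant $c_2>0$. Then $H$ satisfies the constraint in \eqref{rate}, and so
\[
I_n(t)\le t^2/2-ct^2w(t).
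\]
By Proposition~\ref{p1}, Theorem~\ref{t2} applies with $\eps=a+b$ if $a+b<1$, and with $\eps=1/2$ if $a+b=1$. In both cases $x=y\ell_n=o(n^{\eps/2})$. Therefore
\[
\frac{1-F_{L_n}(x)}{1-\Phi(x)}\ge(1+o(1))\exp\{cx^2w(x/\sqrt n)\}.
\]
By the choice of $\ell_n$, the quantity $x^2w(x/\sqrt n)$ has a positive limit. This proves (a).

\smallskip
(b) Here $Q=F^{-1}$, and $\nu$ consists of unit masses at $1/3$ and $2/3$. Put $\lambda=y_n\sqrt{3/(2n)}$, so that $\lambda\to0$. Let $G$ have density proportional to $e^{\lambda Q}$, and put $p_n=G(1/3)$. Then $p_n\to1/3$. Define
\[
J_n(u)=\begin{cases}1-\operatorname{sgn}(u-p_n)|u-p_n|^\eps,&\alpha_n\le u<1/2,\\ 1,&1/2\le u<1-\beta_n,\end{cases}
\]
and $J_n=0$ elsewhere. Then $\sigma_n^2\to2/3$, so {\bf (i)} holds. Condition {\bf (ii)} follows from Proposition~\ref{p1}, with (A) at $1/3$ and $2/3$, and with (C), $a=0$, $b=1$, at all other points. None of the constants depends on the sequence $y_n$.

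Since $J_n(G(1/3))=J_n(G(2/3))=1$, we have $\psi_G=Q$. So $(G,\lambda)$ is a conjugate pair. Let $t$ be its level and put $x_n=t\sqrt n$. By \eqref{pair}, $x_n\sim y_n$. We keep the notation of the proof of Theorem~\ref{t2}.

Let $Z=\sqrt n(\Gn(1/3)-p_n)$. On the event $\|\Gn-G\|\le1/10$, formula \eqref{exp} gives
\[
\Delta=\Delta^*:=\frac{n^{-\eps/2}|Z|^{1+\eps}}{(1+\eps)\tau}\ge0 .
\]
The complement of this event has $\PP$-probability at most $2e^{-cn}$. The change of measure used in \eqref{tilt}, together with \eqref{be}, yields
\[
1-F_{L_n}(x_n)\ge e^{-nK(G)}\Bigl[\Psi(\xi)-Cn^{-1/2}+\PP_G\{-\Delta^*<S\le0\}\Bigr]-2e^{-cn}.
\]
The event $\{1\le Z\le2\}$ has $\PP_G$-probability at least $c$. On it $\Delta^*\ge n^{-\eps/2}/2$, because $\tau\le1$. Given such a value of $Z$, the variable $S$ is an affine function of the number of observations equal to $2$. This number is binomial, with $(2/3+o(1))n$ trials and success probability $1/2+o(1)$. The conditional mean of $S$ is bounded, and its conditional variance lies between two positive constants. By the Berry--Esseen theorem,
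\[
\PP_G\{-\Delta^*<S\le0\}\ge cn^{-\eps/2}-Cn^{-1/2}.
\]
Since $\eps<1$ and $nK(G)=O(n^\eps)$, the terms $Cn^{-1/2}$ and $2e^{-cn}$ are negligible. Now use \eqref{last} and $\Psi(x_n)\le1/x_n$. With $s_n=x_nn^{-\eps/2}$ we obtain
\[
1+\cE_n(x_n)\ge\exp(-Cs_n^2)\bigl(1-Cx_n^{\eps-1}s_n+c_3s_n\bigr)
\]
for some constant $c_3>0$. Here $x_n^{\eps-1}\to0$. If the constant $c$ in the statement is small enough, the right side is at least $1+c_3s_n/2$ for all large $n$. This proves (b). \qed

\end{document}
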